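# The Reliability of Variable-to-Fixed Length Lossy Source Coding: Doubly Exponential Decay for the Gaussian Source

Claude

*Autonomous unpublished manuscript*

**Abstract.** A variable-to-fixed length lossy code with $M=e^{NR}$ indices must reproduce, on average, $N$ source letters within distortion $D$. We ask how small its excess-distortion probability $\varepsilon$ can be. Consider a memoryless source on $\mathbb R^k$ with $q$-th power distortion and finite $q$-th moment, and let $D>0$ and $R>R(D)>0$. Up to a factor of order $N$ and an arbitrarily small change in $R$, the answer is the overload probability of the best quantizer of a *single letter* with $e^{N(R-R(D))}$ points. For the quadratic Gaussian source we prove that the optimal code satisfies
$$\ln M=NR(D)+\tfrac12\ln N+\tfrac12\ln\ln(N/\varepsilon)+O(1)$$
uniformly over all $\varepsilon\in(0,1]$. The excess-distortion probability therefore decays doubly exponentially at every rate above $R(D)$. For the same source we also find the exact error exponent when only $K$ phrase lengths are allowed.

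## I. Introduction

This paper studies the reliability of lossy codes that read a source up to a stopping time and then emit an index of fixed length. The lossless version of the problem goes back to Tunstall [1]. His code stops when the self-information of the phrase crosses a threshold, and it has been analyzed precisely by means of random walks [2], [3]. Merhav and Neuhoff [4] and Iri and Kosut [5] studied the large deviations and the Gaussian fluctuations of the compression ratio. Truong and Tan [6] proposed a lossy model, intended for discrete and Gaussian sources alike, in which a phrase may exceed the distortion level with a fixed probability $\varepsilon$. Iri [7] later constructed universal lossy dictionaries for finite alphabets that never exceed it.

For block codes, the behavior of the excess-distortion probability is classical. Marton [8] found its exponent for finite alphabets. For the Gaussian source, Ihara and Kubo [9] showed that the best code of length $N$ and rate $R>R(D)$ has
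$$\varepsilon=e^{-NF(R-R(D))+o(N)},\qquad F(x):=\tfrac12\left(e^{2x}-1-2x\right).\tag{1}$$
For fixed $\varepsilon$, Kostina and Verdú [10] obtained $\ln M=NR(D)+\sqrt{N/2}\,\mathrm Q^{-1}(\varepsilon)+O(\ln N)$, where $\mathrm Q$ is the standard normal tail. Tan [11] recently determined the logarithmic term in the corresponding expansion for finite alphabets.

The model of [6] raises a question that does not arise in Tunstall's setting. With a finite alphabet, a variable-to-fixed length code need never fail. With an unbounded source it must sometimes fail, because the next letter may be arbitrarily large. *How rarely can it fail?* To our knowledge this has not been studied, and the best available guarantee for the Gaussian source is the block code bound (1).

We show that the stopping time reduces the question to one about a single letter. The encoder spends $NR(D)$ nats on the phrase and holds the other $N(R-R(D))$ nats in reserve for the one letter that ends it. Our converse shows that no code can do essentially better. For the Gaussian source the optimum is
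$$\varepsilon=\exp\left\{-\Theta\left(N^{-1}e^{2N(R-R(D))}\right)\right\}.\tag{2}$$
This resembles the doubly exponential decay that Schalkwijk and Kailath [12] obtained for the Gaussian channel with feedback. We derive (2) from an expansion of $\ln M$ that is exact up to a bounded term for every $\varepsilon$. We also describe the passage from (1) to (2): with $K$ phrase lengths the Gaussian error exponent is finite, and it grows exponentially in $K$.

## II. Problem Setting

Let $V,V_1,V_2,\ldots$ be i.i.d. with values in $\mathcal V=\mathbb R^k$, which is also the reproduction alphabet. Fix $q>0$, and put $d(v,\hat v)=\|v-\hat v\|^q$ and $d(v^n,\hat v^n)=\frac1n\sum_{i}d(v_i,\hat v_i)$. A set $\mathcal B\subset\mathcal V^n$ *covers* $v^n$ if $d(v^n,w)\le D$ for some $w\in\mathcal B$.

**Definition 1.** An $(M,N,D,\varepsilon)$-*variable-to-fixed length source code* (VFSC) consists of

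- codebooks $\mathcal C_n\subset\mathcal V^n$, $n\ge1$, with $|\mathcal C_n|\le M$;
- an almost surely finite stopping time $\tau$ of the source, taking only values $n$ for which $\mathcal C_n\neq\emptyset$.

The phrase $V^\tau$ is reproduced by a nearest word of $\mathcal C_\tau$. The success event $S:=\{\mathcal C_\tau\text{ covers }V^\tau\}$ must satisfy
$$\mathsf P_{\rm d}:=\mathbb P(S^c)\le\varepsilon,\qquad \mathbb E[\tau\mathbf 1_S]\ge N.\tag{3}$$
The code is *self-delimiting* if $\sum_n|\mathcal C_n|\le M$.

As in [6], the decoder of a general VFSC knows $\tau$. In a self-delimiting code, as in Tunstall's, the index itself determines the length.

The length constraint in (3) counts only successful phrases. In [6] the constraint is instead $N\le\mathbb E\tau\le N+o(N)$, and some change to it is necessary. To see this, take a Gaussian source and an interval of probability $1-\varepsilon$. If $V_1$ lies in the interval, stop and quantize it. Otherwise stop at time $\lceil N/\varepsilon\rceil$. Then $N\le\mathbb E\tau\le N+1$, while $M$ does not depend on $N$. The lower bound $(1-\varepsilon)R(D)$ on the rate in [6, Theorem 1] therefore does not hold as stated, and we use no result of that paper.

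The change is immaterial for reliable codes with bounded phrases. If $\tau\le L$ and $\varepsilon\le1/L$, then $\mathbb E\tau$ and $\mathbb E[\tau\mathbf 1_S]$ differ by at most one. All the codes of Section IV have $\tau\le3N$.

Write $R_0:=R(D)$ for the rate-distortion function. We make two assumptions.

- (A1) $\mathbb E\|V\|^q<\infty$.
- (A2) $D>0$ and $R_0>0$.

Under (A1), $R(\cdot)$ is finite, convex and continuous on $(0,\infty)$. The minimum defining it is attained, because the admissible joint laws are tight and both mutual information and expected distortion are weakly lower semicontinuous.

We use the following properties of the $D$-tilted information $\jmath$, due to Csiszár [13] (see also [10, Section II]). There is $\lambda>0$ such that
$$\jmath\ge-\lambda D,\qquad \mathbb E\,\jmath(V)=R_0,\qquad \mathbb E\,e^{\jmath(V)+\lambda D-\lambda d(V,\hat v)}\le1\quad\text{for all }\hat v.\tag{4}$$
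Put $J_n:=\sum_{i\le n}\jmath(V_i)$. By (4) and Markov's inequality, for every $w\in\mathcal V^n$ and $y\in\mathbb R$,
$$\mathbb P\big(d(V^n,w)\le D,\ J_n\ge y\big)\le e^{-y}.\tag{5}$$

The fundamental limits are
$$M^*(N,\varepsilon):=\min\{M:\exists\text{ an }(M,N,D,\varepsilon)\text{-VFSC}\},$$
$$\varepsilon^*(N,R):=\inf\{\varepsilon:\exists\text{ an }(\lfloor e^{NR}\rfloor,N,D,\varepsilon)\text{-VFSC}\}.$$
The subscript "sd" restricts these to self-delimiting codes. The subscript $K$ restricts them to codes in which $\tau$ takes at most $K$ values.

Finally, define the *overload probability* of a finite set $\mathcal Y\subset\mathcal V$, and its optimum, by
$$\mathsf P_{\rm ov}(\mathcal Y):=\mathbb P(\mathcal Y\text{ does not cover }V),\qquad \mathsf P^*_{\rm ov}(m):=\inf_{|\mathcal Y|\le m}\mathsf P_{\rm ov}(\mathcal Y).$$
The letters $c,C$ denote positive constants that may change from line to line and never depend on $N$, $\varepsilon$ or the code.

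## III. Main Results

**Theorem 1.** *Assume (A1) and (A2). Let $R>R(D)$ and $0<\delta<R-R(D)$. There is $c>0$ such that, for all large $N$,*
$$c\,\mathsf P^*_{\rm ov}\big(e^{N(R-R(D)+\delta)}\big)\le\varepsilon^*(N,R)\le\varepsilon^*_{\rm sd}(N,R)\le 2N\,\mathsf P^*_{\rm ov}\big(e^{N(R-R(D)-\delta)}\big).\tag{6}$$

By the *Gaussian source* we mean $k=1$, $q=2$, $V\sim\mathcal N(0,\sigma^2)$ and $0<D<\sigma^2$.

**Theorem 2.** *For the Gaussian source, as $N\to\infty$ and uniformly over $\varepsilon\in(0,1]$,*
$$\ln M^*(N,\varepsilon)=NR(D)+\tfrac12\ln N+\tfrac12\ln\ln\frac N\varepsilon+O(1),\tag{7}$$
$$\ln M^*_{\rm sd}(N,\varepsilon)=NR(D)+\ln N+\tfrac12\ln\ln\frac N\varepsilon+O(1).\tag{8}$$

**Theorem 3.** *For the Gaussian source, fixed $K\ge1$ and $R>R(D)$,*
$$\lim_{N\to\infty}\frac1N\ln\frac1{\varepsilon_K^*(N,R)}=E_K(R):=\sup\ \min_i\ (t_i-t_{i-1})\,F\!\left(\frac{R-t_iR(D)}{t_i-t_{i-1}}\right),\tag{9}$$
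*where the supremum is over all partitions $0=t_0<t_1<\dots<t_{K'}=1$ with $K'\le K$. Moreover,*
$$\lim_{K\to\infty}\frac{\ln E_K(R)}K=\frac{2R(D)}{\ln\frac{R}{R-R(D)}}.\tag{10}$$

*Proof.* Lemmas 2, 5 and 6 give the direct parts of the three theorems, and Lemmas 8, 10 and 11 give the converses. Appendix C proves (10). ∎

The theorems have the following consequences.

- At a rate $R>R(D)$ and for large $N$, zero excess-distortion probability is attainable if and only if the source has bounded support.

- Suppose that $V$ has a density $f$, and let $\|v\|\to\infty$. Theorem 1 gives
$$\frac1N\ln\ln\frac1{\varepsilon^*(N,R)}\to\frac\beta k\,(R-R(D))\quad\text{if } f(v)=\exp\{-\|v\|^{\beta+o(1)}\},\ \beta>0,$$
$$\frac1N\ln\frac1{\varepsilon^*(N,R)}\to\frac\alpha k\,(R-R(D))\quad\text{if } f(v)=\|v\|^{-k-\alpha+o(1)},\ \alpha>q.$$
Indeed, $m$ points can cover the ball of radius $cm^{1/k}$, and any $m$ points miss half of the annulus $Cm^{1/k}\le\|v\|\le2Cm^{1/k}$.

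- Solving (7) for $\varepsilon$ gives (2). Comparing (7) with (8) shows that knowledge of $\tau$ is worth $\frac12\ln N+O(1)$ nats to the decoder at every level of reliability.

- There is no $\sqrt N$ term in (7). Lowering $\varepsilon$ from a constant to $N^{-100}$ costs $O(1)$ nats, and lowering it to $e^{-N}$ costs at most $\frac12\ln N+O(1)$ nats.

- The case $K=1$ of (9) is (1). A single additional phrase length already helps considerably. For $D=\sigma^2/4$ and $R=2R(D)$ we have $E_1\approx0.81$ and $E_2\approx5.9$.

- The factor $1-\varepsilon$ of [6] reappears if a fixed $\varepsilon\in(0,1)$ bounds the fraction of *letters* lying in failed phrases. Require $N\le\mathbb E\tau\le N+1$ and $\mathbb E[\tau\mathbf 1_{S^c}]\le\varepsilon\mathbb E\tau$. For the Gaussian source, the least $\ln M$ is then
$$(1-\varepsilon)NR(D)+\tfrac12\ln N+\tfrac12\ln\ln N+O(1).$$
The lower bound follows from (7), since $\mathbb E[\tau\mathbf 1_S]\ge(1-\varepsilon)N$. For the upper bound, take the code of Lemma 5 with length $(1-\varepsilon)(N+1)$ and error bound $1$. It fails with positive probability, and (7) gives $\mathbb E\tau\le\mathbb E[\tau\mathbf 1_S]+1=(1-\varepsilon)N+O(1)$. Prolong its failed phrases by a fixed number of letters, chosen so that $\mathbb E\tau\in[N,N+1]$.

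## IV. Achievability

We begin with the construction behind Theorems 1 and 2. The encoder keeps reading as long as it holds a valid description of everything read so far. The letter that ends this state of affairs is quantized separately. A failure of the underlying block codes thus shortens the phrase but does not by itself cause an error.

**Lemma 1.** *Let $\mathcal Y\subset\mathcal V$ and $\mathcal B_n\subset\mathcal V^n$, $1\le n<L$, be finite and nonempty, and let $\mathcal B_0$ consist of the empty word. Let $\tau$ be the first $n\in[1,L)$ at which $\mathcal B_n$ does not cover $V^n$, or $L$ if there is none. With $\mathcal C_n=\mathcal B_{n-1}\times\mathcal Y$ for $n\le L$,*
$$\mathsf P_{\rm d}\le L\,\mathsf P_{\rm ov}(\mathcal Y),\qquad \mathbb E[\tau\mathbf 1_S]\ge\mathbb E\tau-L^2\,\mathsf P_{\rm ov}(\mathcal Y).$$

*Proof.* The set $\mathcal B_{\tau-1}$ covers $V^{\tau-1}$, so the code succeeds whenever $\mathcal Y$ covers $V_\tau$. A union bound over $V_1,\dots,V_L$ gives the first inequality. The second follows because $\tau\le L$. ∎

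**Lemma 2.** *Under (A1) and (A2), the upper bound in (6) holds.*

*Proof.* Choose $\eta\in(0,1)$ with $(1+\eta)(R_0+\eta)<R_0+\delta$. By the source coding theorem [14, Section 9.6] and the continuity of $R(\cdot)$, there is a block code of some length $b$, with rate at most $R_0+\eta$ and expected distortion $D'<D$.

Let $\mathcal B_n$ consist of all concatenations of $\lfloor n/b\rfloor$ of its words, padded with zeros. By (A1), $\|V_n\|^q/n\to0$ almost surely. The strong law then shows that the distortion between $V^n$ and its nearest word in $\mathcal B_n$ tends to $D'$ almost surely. Hence there is $n_*$ such that, with probability at least $1-\eta/8$, the set $\mathcal B_n$ covers $V^n$ for all $n\ge n_*$.

Enlarge the finitely many $\mathcal B_n$ with $n<n_*$ so that *all* prefixes are covered with probability at least $1-\eta/4$. These sets do not depend on $N$, and $|\mathcal B_n|\le Ce^{n(R_0+\eta)}$.

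Apply Lemma 1 with $L=\lceil(1+\eta)N\rceil\le2N$ and $|\mathcal Y|\le m:=e^{N(R-R_0-\delta)}$. Then $\sum_n|\mathcal C_n|\le e^{NR}$ for large $N$. Covering a ball and applying Markov's inequality gives $\mathsf P^*_{\rm ov}(m)\le Cm^{-q/k}$. So, for every $\mathcal Y$ close enough to optimal,
$$\mathbb E[\tau\mathbf 1_S]\ge(1+\eta)(1-\eta/4)N-1\ge N.$$
Taking the infimum over $\mathcal Y$ finishes the proof. ∎

For the Gaussian source we always scale so that $\sigma^2=1$. Then $R_0=\frac12\ln\frac1D$ and $\jmath(v)=R_0+\frac12(v^2-1)$. The density of $V^n$ is
$$\varphi_n(v^n)=(2\pi eD)^{-n/2}e^{-J_n},\qquad J_n=nR_0+\tfrac12\big(\|v^n\|^2-n\big).\tag{11}$$
We need a covering estimate and some standard facts about the walk $J_n$.

**Lemma 3.** *Let $r>\rho>0$, and let $Y$ be uniform on the centered ball of radius $\sqrt{r^2-\rho^2}$ in $\mathbb R^n$. If $\|v\|\le r$, then*
$$\mathbb P(\|Y-v\|\le\rho)\ge\frac1{4\sqrt n}\Big(\frac\rho r\Big)^n.$$

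**Lemma 4.** *For the Gaussian source, let $T_t:=\min\{n:J_n>t\}$. For all $t,x\ge0$ and $y\in\mathbb R$, with constants depending only on $D$:*

*(a) $t/R_0\le\mathbb ET_t\le t/R_0+C$.*

*(b) $\sum_{n\ge0}\mathbb P(J_n\le t)\le t/R_0+C$ and $\sum_{n\ge0}\mathbb P(y\le J_n\le y+1)\le C$.*

*(c) $\mathbb P(|J_n-nR_0|\ge x)\le2\exp(-c\min\{x^2/n,x\})$.*

*(d) For $n\ge4$, the density of $J_n$ at $y$ is at most $Cn^{-1/2}\exp(-c|y-nR_0|/\sqrt n)$.*

The proofs are in Appendices A and B. We also use the elementary inequality
$$y-\mu\ln\Big(1+\frac y\mu\Big)\ge\frac14\min\Big\{\frac{y^2}\mu,|y|\Big\}\ge\frac14\Big(\frac{|y|}{\sqrt{\bar\mu}}-1\Big),\tag{12}$$
valid for $\mu>0$, $y>-\mu$ and $\bar\mu\ge\max\{\mu,1\}$.

The next code imitates the threshold rule of Tunstall and Khodak [2], with $J_n$ in place of the self-information. A prefix is covered with more redundancy the further it lies below the threshold, because stopping there would lose more letters.

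**Lemma 5.** *The upper bounds in (7) and (8) hold.*

*Proof.* Let $t=NR_0+B$, where the constant $B>0$ is chosen below, and let $L=\lceil2t/R_0\rceil$. For $1\le n<L$ and an integer $g\ge0$, put
$$y_{n,g}:=t-g-nR_0,\qquad s_{n,g}:=n+2y_{n,g}.$$
By (11), $J_n\le t-g$ if and only if $\|V^n\|^2\le s_{n,g}$.

Let $\mathcal B_n$ contain the zero word. For each $g$ with $s_{n,g}>nD$, add
$$\Big\lceil4(g+1)\sqrt n\,\big(s_{n,g}/(nD)\big)^{n/2}\Big\rceil$$
independent words, drawn as in Lemma 3 with $r^2=s_{n,g}$ and $\rho^2=nD$. Any fixed $v^n$ with $J_n\le t-g$ is then uncovered with probability at most $e^{-g}$. (If $s_{n,g}\le nD$, the zero word covers it.)

*Size.* By (12) with $\mu=n/2$ and $\bar\mu=L$,
$$\Big(\frac{s_{n,g}}{nD}\Big)^{n/2}=\exp\Big\{nR_0+\frac n2\ln\Big(1+\frac{2y_{n,g}}n\Big)\Big\}\le Ce^{t-g}\exp\Big\{-\frac{|y_{n,g}|}{4\sqrt L}\Big\}.$$
For each $g$, the last factor sums over $n$ to at most $C\sqrt L$. Therefore
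$$\max_n|\mathcal B_n|\le C\sqrt L\,e^t,\qquad\sum_n|\mathcal B_n|\le CLe^t.\tag{13}$$

*Length.* Let $\tau$ be as in Lemma 1 and put $T=T_t$. Then
$$(T-\tau)^+\le(T-L)^++\sum_{n<L}(T-n)^+\mathbf 1\{\mathcal B_n\text{ does not cover }V^n\}.$$
By Lemma 4(c), the first term has mean at most $\sum_{n\ge L}\mathbb P(J_n\le nR_0/2)\le C$.

On the event $\{T>n,\ t-g-1<J_n\le t-g\}$, Lemma 4(a) bounds the conditional mean of $T-n$, given $V^n$ and the codebooks, by $C(g+1)$. Averaging over the codebooks and using Lemma 4(b),
$$\mathbb E(T-\tau)^+\le C+C\sum_{g\ge0}(g+1)e^{-g}\sum_n\mathbb P(t-g-1<J_n\le t-g)\le C.$$
So some realization of the codebooks has $\mathbb E\tau\ge N+B/R_0-C$, with $C$ independent of $B$. Choose $B$ so that $\mathbb E\tau\ge N+1$.

*The last letter.* Let $A=\sqrt{2\ln(L^2/\varepsilon)}$, and let $\mathcal Y$ cover $[-A,A]$ with $\lceil A/\sqrt D\rceil$ points. Then $\mathsf P_{\rm ov}(\mathcal Y)\le e^{-A^2/2}=\varepsilon/L^2$, so Lemma 1 gives (3). Multiplying (13) by $|\mathcal Y|\le C\sqrt{\ln(N/\varepsilon)}$ gives both bounds. ∎

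**Lemma 6.** *For the Gaussian source, $\liminf_N\frac1N\ln\frac1{\varepsilon_K^*(N,R)}\ge E_K(R)$.*

*Proof.* Fix a partition and put $\Delta_i=t_i-t_{i-1}$. Fix $0<x_i<(R-t_iR_0)/\Delta_i$ and a small $\eta>0$. Cut the source into segments of lengths $m_i=\lceil(1+\eta)\Delta_iN\rceil$.

By Lemma 3, for each $x>0$ there is a codebook of $\lceil4N^2\sqrt{m_i}\,e^{m_i(R_0+x)}\rceil$ words that fails to cover segment $i$ with probability at most
$$\mathbb P\big(\|V^{m_i}\|^2>m_ie^{2x}\big)+e^{-N^2}\le e^{-m_iF(x)}+e^{-N^2}.$$
Here we used the Chernoff bound. Call this codebook $\mathcal T_i$ for $x=\eta$, and $\mathcal W_i$ for $x=x_i$.

Stop at the end of the first segment $i$ that $\mathcal T_i$ does not cover, or at the end of the last segment. On stopping after segment $i$, use the codebook $\mathcal T_1\times\dots\times\mathcal T_{i-1}\times\mathcal W_i$. Since $t_iR_0+\Delta_ix_i<R$, it has at most $e^{NR}$ words when $\eta$ is small and $N$ is large.

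With probability tending to one, the code reads all segments and succeeds. Hence $\mathbb E[\tau\mathbf 1_S]\ge N$ for large $N$. Finally, $\mathsf P_{\rm d}\le\sum_i(e^{-N\Delta_iF(x_i)}+e^{-N^2})$. Let each $x_i$ increase to its upper limit and optimize the partition. ∎

## V. Converse

The converses rest on the fact that the encoder commits to reading $V_{n+1}$ before seeing it. We first show that it must be willing to do so for $n$ close to $N$.

**Lemma 7.** *Assume (A1) and (A2), and fix $R>R_0$. There is $\Lambda>2R/R_0$ such that, for each $\eta\in(0,1)$ and all large $N$, every VFSC with $M\le e^{NR}$ satisfies*
$$\mathbb P\big((1-\eta)N<\tau\le\Lambda N\big)\ge\eta/(2\Lambda).$$

*Proof.* Since $\jmath$ is bounded below, the Chernoff bound gives $\mathbb P(J_m<mR_0/2)\le e^{-cm}$. By (5),
$$\mathbb P(S,\tau=m)\le e^{-cm}+e^{NR-mR_0/2}.$$
For any fixed $\Lambda>2R/R_0$, it follows that $\mathbb E[\tau\mathbf 1_S\mathbf 1\{\tau>\Lambda N\}]\to0$ uniformly over the codes. Now (3) yields
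$$N\le(1-\eta)N+\Lambda N\,\mathbb P\big((1-\eta)N<\tau\le\Lambda N\big)+o(1).\qquad∎$$

To prove the general converse we reveal all letters but one. The codewords that remain possible then form a quantizer for the hidden letter.

**Lemma 8.** *Under (A1) and (A2), the lower bound in (6) holds.*

*Proof.* Choose $0<\eta<\min\{1,R_0/2\}$ with $(1-\eta)(R_0-\eta)>R_0-\delta/2$, and put $n=\lfloor(1-\eta)N\rfloor$. Define the random list
$$\mathcal L:=\bigcup_{m>n}\Big\{w\in\mathcal C_m:\sum_{i\le m,\ i\ne n+1}d(V_i,w_i)\le mD\Big\}.$$
Let $G_0$ be the event that $J_m-\jmath(V_{n+1})\ge m(R_0-\eta)$ for all $m>n$. By the strong law, $\mathbb P(G_0)\to1$.

Apply (4) to the coordinates $i\ne n+1$. Markov's inequality gives, for $w\in\mathcal C_m$,
$$\mathbb P(G_0,\ w\in\mathcal L)\le e^{\lambda D-m(R_0-\eta)}.$$
Summing over $m>n$ gives $\mathbb E[|\mathcal L|\mathbf 1_{G_0}]\le Ce^{NR-n(R_0-\eta)}$. The part of this sum with $m>\Lambda N$ tends to zero. Hence the event
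$$G:=\big\{|\mathcal L|\le e^{N(R-R_0+\delta/2)}\text{ and all words of }\mathcal L\text{ have length at most }\Lambda N\big\}$$
has probability tending to one. By Lemma 7, $\mathbb P(G,\tau>n)\ge\eta/(4\Lambda)$ for large $N$.

On $G\cap\{\tau>n\}$, success requires $d(V_{n+1},w_{n+1})\le\Lambda ND$ for some $w\in\mathcal L$. A ball of radius $(\Lambda ND)^{1/q}$ lies in a union of $CN^{k/q}$ balls of radius $D^{1/q}$. Thus success requires $V_{n+1}$ to be covered by a set that is determined by $\mathcal L$ and has at most $e^{N(R-R_0+\delta)}$ points.

Both $\mathcal L$ and $\{\tau>n\}$ are functions of $(V_i)_{i\ne n+1}$, which is independent of $V_{n+1}$. Conditioning on these letters gives
$$\mathsf P_{\rm d}\ge\frac\eta{4\Lambda}\,\mathsf P^*_{\rm ov}\big(e^{N(R-R_0+\delta)}\big).\qquad∎$$

For Theorem 2 we must carry out this idea with only constant losses. For a prefix $u\in\mathbb R^n$ on which $\tau>n$, define its *tolerance*
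$$\ell_n(u):=\operatorname{Leb}\Big\{x\in\mathbb R:\ \mathbb P(S\mid V^n=u,\ V_{n+1}=x)\ge\tfrac12\Big\}.$$
The conditional probability is defined by integrating out the later letters. Write $\ell_n=\ell_n(V^n)$ and
$$\tilde M_n:=\sum_{h\ge0}(h+1)e^{-hR_0/2}\,|\mathcal C_{n+1+h}|.$$

The next lemma says that small tolerance causes errors, while large tolerance uses up codewords. The factor $1/n$ in (15) comes from constraining the distortion and $J_n$ together. Tan [11] exploits the same effect for block codes on finite alphabets.

**Lemma 9.** *For the Gaussian source, every VFSC, and all $n\ge2$, $A>0$ and $t\in\mathbb R$,*
$$\mathbb P(\tau>n,\ \ell_n<A)\le\frac{\mathsf P_{\rm d}}{\mathrm Q(A/2)},\tag{14}$$
$$\mathbb P(\tau>n,\ \ell_n\ge A)\le\mathbb P(J_n\le t)+2e^{-cn}+\frac{C\tilde M_ne^{-t}}{nA},\tag{15}$$
*where $c$ and $C$ depend only on $D$.*

*Proof.* The complement of a set of Lebesgue measure less than $A$ has Gaussian measure at least $2\mathrm Q(A/2)$. Given a prefix with $\ell_n<A$, the code therefore fails with probability at least $\mathrm Q(A/2)$. This proves (14).

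For (15) we start with a volume bound. Let $m=n+1+h$ and $w\in\mathbb R^m$. Let $I\subset[n(1+D)/2,\infty)$ be an interval of length at most $2$. We claim that
$$\operatorname{vol}\big\{v^m:\|v^m-w\|^2\le mD,\ \|v^n\|^2\in I\big\}\le\frac{C(h+1)}n\,(2\pi eD)^{(m-1)/2}.\tag{16}$$

Rotate the first $n$ coordinates so that $w_2=\dots=w_n=0$. The vector $(v_2,\dots,v_m)$ lies in an $(m-1)$-dimensional ball of radius $\sqrt{mD}$. By Stirling's formula this ball has volume at most $Cn^{-1/2}(2\pi eD)^{(m-1)/2}$.

Given that vector, $v_1^2$ is confined to an interval of length at most $2$. Since $v_2^2+\dots+v_n^2\le mD$, we also have
$$v_1^2\ge n(1+D)/2-mD=n(1-D)/2-(h+1)D.$$
If $(h+1)D\le n(1-D)/4$, the admissible values of $v_1$ thus have measure at most $C/\sqrt n$. Otherwise $h+1\ge cn$, and they have measure at most $2\sqrt2\le C(h+1)/\sqrt n$. This proves (16).

By the strong law there is a constant $b$ such that the event
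$$G:=\{J_{n+1+h}-J_{n+1}\ge hR_0/2-b\text{ for all }h\ge0\}$$
has probability at least $3/4$. It is independent of $V^{n+1}$, so
$$\ell_n(u)\le4\int_{\mathbb R}\mathbb P(S\cap G\mid V^n=u,\ V_{n+1}=x)\,dx.\tag{17}$$

Let $H=\{\tau>n,\ \|V^n\|^2\ge n(1+D)/2\}$. Integrate (17) against $\varphi_n(u)\,du$ over $H\cap\{y\le J_n\le y+1\}$. Then take a union bound over the words $w\in\mathcal C_{m}$, $m=n+1+h$, that can cover the phrase.

On $G$, by (11), the joint density of the $m-1$ letters other than $V_{n+1}$ is at most $(2\pi eD)^{-(m-1)/2}e^{-y+b-hR_0/2}$. The remaining letter is integrated against Lebesgue measure. Hence (16) gives
$$\mathbb E\big[\ell_n\mathbf 1_H\mathbf 1\{y\le J_n\le y+1\}\big]\le C\tilde M_ne^{-y}/n.$$
Sum over $y=t,t+1,\dots$ and apply Markov's inequality. Finally, Lemma 4(c) gives $\mathbb P(\|V^n\|^2<n(1+D)/2)\le2e^{-cn}$. Together these yield (15). ∎

**Lemma 10.** *The lower bounds in (7) and (8) hold.*

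*Proof.* Let $\kappa=\frac12$ for general codes and $\kappa=1$ for self-delimiting codes. Define $A$ by
$$\mathrm Q(A/2)=(\varepsilon/N)^{1/10}.$$
For large $N$ we have $1\le c\sqrt{\ln(N/\varepsilon)}\le A\le C\sqrt{\ln(N/\varepsilon)}$. Suppose that a code satisfies
$$M\le AN^\kappa e^t,\qquad t=NR_0-B,\qquad 0\le B\le\sqrt N.\tag{18}$$
We show that $B\le C$ for $N\ge N_0$, where $C$ and $N_0$ depend only on $D$. Taking a larger constant for $B$ then proves the lemma. Set
$$n_0=\lfloor N-N^{3/5}\rfloor,\qquad n_1=\lceil N+N^{3/5}+2R_0^{-1}\ln A\rceil.$$

*Step 1: long phrases contribute little.* For $m>n_1$, put $x=(m-N)R_0/4$. Then (18) gives $\ln M\le mR_0-2x$. By (5) and Lemma 4(c),
$$\mathbb P(S,\tau=m)\le\mathbb P(J_m<mR_0-x)+e^{-x}\le3e^{-c(m-N)^2/m}.$$
Hence $\mathbb E[\tau\mathbf 1_S\mathbf 1\{\tau>n_1\}]\le1$ for large $N$, whatever the value of $A$. Since $\mathbb E[\tau\mathbf 1_S]=\sum_{n\ge0}\mathbb P(S,\tau>n)$, we get
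$$N\le n_0(1-\mathsf P_{\rm d})+\sum_{n=n_0}^{n_1-1}\mathbb P(\tau>n)+1.\tag{19}$$

*Step 2: prefixes of small tolerance do not help.* Let $W=n_1-n_0$, so that $W\le3N^{3/5}+C\ln\ln(N/\varepsilon)$. By (14), prefixes with $\ell_n<A$ contribute at most $\mathsf P_{\rm d}W(N/\varepsilon)^{1/10}$ to the sum in (19).

If $\varepsilon\ge N^{-2}$, this contribution is at most $4N^{9/10}\mathsf P_{\rm d}\le n_0\mathsf P_{\rm d}$. If $\varepsilon<N^{-2}$, it is at most $C\varepsilon\cdot\varepsilon^{-3/10}\cdot\varepsilon^{-3/20}\le1$. In both cases (19) and (15) give, for any numbers $t_n$,
$$N\le n_0+\sum_{n\ge n_0}\mathbb P(J_n\le t_n)+\frac C{NA}\sum_{n\ge n_0}\tilde M_ne^{-t_n}+C.\tag{20}$$

*Step 3: choice of thresholds.* For a self-delimiting code take $t_n=t$. Then $\sum_n\tilde M_n\le CM$, so by (18) the third term of (20) is at most $C$.

For a general code take $t_n=t+|n-N|/\sqrt N$. Then $\tilde M_n\le CM$ and $\sum_ne^{-t_n}\le C\sqrt Ne^{-t}$, so the third term is again at most $C$. Every $y\in[t,t_n]$ satisfies $|y-nR_0|\ge|n-N|R_0/2-\sqrt N$. Lemma 4(d) therefore gives
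$$\sum_{n\ge n_0}\mathbb P(t<J_n\le t_n)\le C\sum_{n\ge n_0}\frac{|n-N|}{\sqrt{Nn}}\,e^{-c|n-N|/\sqrt n}\le C.$$

In both cases, then, $N\le n_0+\sum_{n\ge n_0}\mathbb P(J_n\le t)+C$. By Lemma 4(c), $\sum_{n<n_0}\mathbb P(J_n>t)\le2Ne^{-cN^{1/5}}\le1$. Using Lemma 4(b), we conclude that
$$N\le\sum_{n\ge0}\mathbb P(J_n\le t)+C\le N-B/R_0+C.$$
Thus $B\le C$. ∎

**Lemma 11.** *For the Gaussian source, $\limsup_N\frac1N\ln\frac1{\varepsilon_K^*(N,R)}\le E_K(R)$.*

*Proof.* Take a sequence of codes along which the upper limit is attained. Let their phrase lengths be $n_1<\dots<n_K$, adding unused lengths if necessary, and put $n_0=0$. After passing to a subsequence, $n_i/N\to t_i\in[0,\infty]$.

Apply Lemma 7 with $1-\eta$ larger than every $t_i$ that is less than $1$. It shows that there is a first index $i^*$ with $t_{i^*}\ge1$, that $t_{i^*}<\infty$, and that $\mathbb P(\tau\ge n_{i^*})\ge c_0$ for some $c_0>0$ and all large $N$.

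Fix $i\le i^*$ with $\Delta_i:=t_i-t_{i-1}>0$, and fix $x>(R-t_iR_0)^+/\Delta_i$. We apply Marton's change of measure [8] to segment $i$ alone. Let $\mathbb P'$ give variance $e^{2x}$ to the letters with indices in $(n_{i-1},n_i]$, and leave the other letters unchanged. The event $\{\tau\ge n_i\}=\{\tau>n_{i-1}\}$ depends only on earlier letters, so its $\mathbb P'$-probability is at least $c_0$.

For $m\ge n_i$, write the $\mathbb P'$-density of $V^m$ as $(2\pi eD)^{-m/2}e^{-J'_m}$. The law of $J'_m$ under $\mathbb P'$ is the law of $J_m+(n_i-n_{i-1})x$ under $\mathbb P$. A ball of radius $\sqrt{mD}$ in $\mathbb R^m$ has volume at most $(2\pi eD)^{m/2}$, so
$$\mathbb P'(S,\tau=m)\le\mathbb P\big(J_m+(n_i-n_{i-1})x<NR+\sqrt N\big)+e^{-\sqrt N}.$$
Since $t_iR_0+\Delta_ix>R$, Chebyshev's inequality shows that this tends to zero uniformly in $m\ge n_i$. At most $K$ values of $m$ occur. Therefore $\mathbb P'(S^c)\ge c_0/2$ for large $N$.

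Under $\mathbb P'$, the quantity $\frac1N\ln\frac{d\mathbb P'}{d\mathbb P}$ tends to $\Delta_iF(x)$ in probability. It follows that $\mathsf P_{\rm d}\ge e^{-N\Delta_iF(x)-o(N)}$. Letting $x$ decrease to its lower limit bounds the exponent by
$$\min_{i\le i^*,\ \Delta_i>0}\Delta_iF\big((R-t_iR_0)^+/\Delta_i\big).$$
The function $\Delta F(g^+/\Delta)$ is nondecreasing in $g$ and nonincreasing in $\Delta$. Lowering $t_{i^*}$ to $1$ therefore cannot decrease this minimum. After deleting repeated points, we are left with a partition admitted in (9). ∎

## Appendix A: Proof of Lemma 3

Put $a=\sqrt{r^2-\rho^2}$ and $h=a\rho/r$, and let $\omega_n$ be the volume of the unit ball in $\mathbb R^n$. Slicing along lines parallel to $v$ shows that the volume of $B(0,a)\cap B(v,\rho)$ is nonincreasing in $\|v\|$. We may thus take $v=re_1$.

The intersection is convex. It contains the points $(r-\rho)e_1$ and $ae_1$. It also contains the $(n-1)$-dimensional disc of radius $h$ that is centered at $(a^2/r)e_1$ and orthogonal to $e_1$. So it contains a double cone with this base and with total height
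$$a+\rho-r=\frac{2a\rho}{a+\rho+r}\ge\frac{2h}3.$$
Using $\omega_{n-1}/\omega_n\ge\sqrt{n/(2\pi)}$, the probability is at least
$$\frac{2\,\omega_{n-1}h^n}{3n\,\omega_na^n}\ge\frac{2}{3\sqrt{2\pi n}}\Big(\frac\rho r\Big)^n\ge\frac1{4\sqrt n}\Big(\frac\rho r\Big)^n.\qquad∎$$

## Appendix B: Proof of Lemma 4

Part (c) is Bernstein's inequality for a chi-square variable.

Wald's identity gives $R_0\,\mathbb ET_t=\mathbb EJ_{T_t}\ge t$. Lorden's inequality [15] states that $\mathbb E[J_{T_t}-t]\le\mathbb E[(\jmath(V)^+)^2]/R_0$ for all $t\ge0$. This proves (a).

Let $U(t)=\sum_{n\ge0}\mathbb P(J_n\le t)$, which is finite by (c). The strong Markov property at $T_t$ gives $U(t)\le\mathbb ET_t+U(0)$. The same property at the first visit to $[y,y+1]$ bounds the expected number of visits to that interval by $U(1)$. This proves (b).

For (d), put $\mu=n/2-1\ge1$. The variable $J_n-nR_0+n/2$ has density $f(z)=z^\mu e^{-z}/\Gamma(\mu+1)$ on $z>0$. Stirling's formula gives $f(\mu)\le(2\pi\mu)^{-1/2}$. Moreover, $f(\mu+y)=f(\mu)\exp\{-y+\mu\ln(1+y/\mu)\}$. Now apply (12). ∎

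## Appendix C: Proof of (10)

For a partition with $K'\le K$ intervals, put $g_i=R-t_iR_0\in[R-R_0,R]$ and $x_i=g_i/(t_i-t_{i-1})$. The $i$-th term in (9) equals $g_iF(x_i)/x_i$. Since $g_{i-1}/g_i=1+R_0/x_i$,
$$\prod_{i=1}^{K'}\Big(1+\frac{R_0}{x_i}\Big)=\frac R{R-R_0}.$$
It follows that
$$\min_ix_i\le\xi_K:=\frac{R_0}{\big(R/(R-R_0)\big)^{1/K}-1}.$$
When $K'=K$ and the $g_i$ form a geometric progression, every $x_i$ equals $\xi_K$. As $F(x)/x$ is increasing,
$$(R-R_0)\,\frac{F(\xi_K)}{\xi_K}\le E_K(R)\le R\,\frac{F(\xi_K)}{\xi_K}.$$
Finally, $\xi_K/K\to R_0/\ln\frac R{R-R_0}$, and $\ln(F(x)/x)\sim2x$ as $x\to\infty$. ∎
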